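# Lower bounds for the Bregman primal–dual method with barrier kernel in sparse semidefinite programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bregman primal–dual method of Jiang and Vandenberghe solves sparse semidefinite centering problems with Cholesky factorizations in place of eigendecompositions. On normalized problems of order $n$ with a small centering parameter, its constraint residual after $k$ iterations is $O(\sqrt n/k)$. We study how much can be gained in this setting by better step sizes.

When the ratio of the dual and primal steps is fixed, we give an example on which every step size sequence leaves a residual $\Omega(1/\sqrt k)$, for any given $k$ up to order $n/\log n$. This is the Frank–Wolfe rate, and long constant steps attain it. The factor $\sqrt n$ is therefore optimal up to $\sqrt{\log n}$. For $k$ up to order $n^{1/3}$, the bound holds with arbitrary step size ratios, extrapolation parameters, and centering parameter.

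The line search of the method can be much slower. For $k$ between $\sqrt{n/\log n}$ and order $n/\log n$, we construct a problem and a starting point $X_0\succeq I/(8n)$ for which every accepted step sequence, with bounded growth factors and a mildly bounded first step, leaves a residual $\Omega(\sqrt{n/\log n}/k)$.

## 1 Introduction

A Bregman distance that makes the iterations of a proximal method cheaper may also make them more numerous. This paper quantifies the effect for the logarithmic barrier distance, which Jiang and Vandenberghe [11] used to avoid eigendecompositions in sparse semidefinite programming.

Let $\mathbf S^n_E$ be the symmetric matrices with a chordal sparsity pattern $E$, and let $\Pi_E$ be the projection on this subspace. Let $\phi$ be the logarithmic barrier of the cone $K=\Pi_E(\mathbf S^n_+)$. We consider the centering problem

$$
\begin{array}{ll}\text{minimize}& f(X)=\operatorname{tr}(CX)+\mu\phi(X)\\ \text{subject to}&\mathcal A(X)=b,\quad \operatorname{tr}X=1,\end{array}\tag{1}
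$$

over $X\in K$, with $\mu\ge0$. Write $d$ for the Bregman distance of $\phi$ and $r_i=\mathcal A(X_i)-b$ for the residual. The method of [11], a variant of the Chambolle–Pock algorithm [5], is

$$
\begin{aligned}
\bar z_{i+1}&=z_i+\theta_i(z_i-z_{i-1}),\\
X_{i+1}&=\operatorname*{argmin}_{\operatorname{tr}X=1}\Big(f(X)+\bar z_{i+1}^T\mathcal A(X)+\frac1{\tau_i}d(X,X_i)\Big),\\
z_{i+1}&=z_i+\sigma_i r_{i+1}.
\end{aligned}\tag{2}
$$

We start it at $z_{-1}=z_0=0$. In [11] the ratio $\beta=\sigma_i/\tau_i$ is fixed, $\theta_i=\tau_i/\tau_{i-1}$, and the steps are constant or chosen by backtracking. The ergodic error bound is $O(1/k)$, with a constant that involves the Bregman distance from $X_0$ to the solution.

For the barrier kernel this distance can be of order $n$ even when both matrices are well conditioned. The resulting residual bound is $O(\sqrt n/k)$. By comparison, the matrix entropy gives $O(\sqrt{\log n}/k)$ for feasibility problems started at $I/n$ [5, 15]. The Frank–Wolfe method, applied to the squared residual, gives $O(1/\sqrt k)$ with one extreme eigenvector per iteration [10].

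The iteration counts reported in [11] hardly change with $n$. One might therefore hope that the line search removes the factor $\sqrt n$, or that it could be removed by adapting $\beta$, an extension proposed at the end of [11]. We show that neither yields a dimension-free $O(1/k)$ rate.

**Contributions** The table summarizes the bounds on $\|\mathcal A(X)-b\|_2$ after $k$ iterations, for the normalized problems defined in Section 2.1. The symbol $c$ denotes small positive constants, which in the first row depend on $\Theta$.

| Step sizes | Range of $k$ | Lower bound | Attained with constant steps |
|---|---|---|---|
| fixed ratio, accepted by the line search, $\theta_i\le\Theta$, $\sigma_0\tau_0\le n$ | $\sqrt{n/\log n}\le k\le cn/\log n$ | $c\sqrt{n/\log n}/k$ | $8\sqrt n/k$ |
| fixed ratio, otherwise arbitrary | $k\le cn/\log n$ | $1/(32\sqrt k)$ | $8/\sqrt k$ |
| arbitrary $\tau_i,\sigma_i>0$, $\theta_i\ge0$ | $k\le n^{1/3}/41$ | $1/(32\sqrt k)$ | $8/\sqrt k$ |

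The lower bounds in the last two rows use $X_0=I/n$. The one in the first row uses a specially chosen $X_0\succeq I/(8n)$. The last row holds for all $\mu\ge0$, and the first two assume

$$
\mu\le \frac{c\sqrt\beta}{k\log^2n}.\tag{3}
$$

This is automatic for $\mu=0$. For $\beta=1/n$, it says that the centering gap $\mu n$ is smaller than $\sqrt n/k$ by a factor of order $\log^2 n$.

The examples are diagonal, so they occur for every pattern $E$. They depend on $k$ but not on the step sizes. The lower bounds therefore apply to rules that know the problem data in advance, and they hold for every convex combination of the iterates.

The first two rows separate the line search from unrestricted steps. The line search can require $\Omega(\sqrt{n/\log n})$ iterations to reach a fixed small residual. On the same problem, long steps that ignore its acceptance test reach this residual in $O(1)$ iterations.

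**Related work** The line search of [11] is related to that of Malitsky and Pock [14] and has been extended in [9, 12]. These papers prove upper bounds. Ouyang and Xu [16] prove $\Omega(1/k)$ lower bounds for linearly constrained problems in the Euclidean setting. Lower bounds of order $1/k$ under relative smoothness are due to Dragomir et al. [7], for an adversarial kernel, and to Aguirre and Ostrovskii [1], for the entropy.

Closest to our subject, De Marchi, Malitsky, and Taylor [6] show that the rate $O(\log k/k)$ for mirror descent with logarithmic barriers is tight. Their concern is a solution on the boundary, whereas our examples have interior solutions and concern the dimension. Cai et al. [4] show that the last iterate of optimistic methods, including those with a barrier regularizer, can be slow at small constant steps. We are not aware of an earlier lower bound for (2) that exhibits the dependence on $n$ and covers adaptive steps and averaging.

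Two ideas in our examples are borrowed. Requiring many small nonzero coordinates is the standard obstruction for Frank–Wolfe methods [10, 13]. Staggering coordinates so that they are found one at a time is common in oracle lower bounds [8]. Neither argument applies directly, because every barrier step changes all coordinates. Our main task is to control the accumulated effect of these changes for all step sizes at once.

**Outline** Section 2 defines the problem class, proves the upper bounds, and specializes the algorithm to diagonal data. Section 3 contains the estimate on which all the lower bounds rest. The lower bounds are stated and proved in Section 4.

## 2 Primal–dual method with barrier kernel

### 2.1 Problem class and step sizes

We use the following facts from [2] and [11, Section 2]. Each $X\in\operatorname{int}K$ has a unique completion $Z\succ0$ with $\Pi_E(Z)=X$ and $Z^{-1}\in\mathbf S^n_E$. It satisfies

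$$
\phi(X)=-\log\det Z-n,\qquad \nabla\phi(X)=-Z^{-1},
$$

and $\nabla^2\phi(X)$ is the inverse of the map $V\mapsto\Pi_E(ZVZ)$ on $\mathbf S^n_E$. For $B\in\mathbf S^n_E$, the minimizer of $\operatorname{tr}(BX)+\phi(X)$ subject to $\operatorname{tr}X=1$ is $\Pi_E((B+\nu I)^{-1})$ for some scalar $\nu$.

We call problem (1), together with its starting point, *normalized* if three conditions hold.

- The spectral norm of $\mathcal A^*(u)$ is at most $\|u\|_2$ for all $u$.
- The point $X_0\in\operatorname{int}K$ minimizes $f$ subject to $\operatorname{tr}X=1$.
- Some feasible $\hat X\in\operatorname{int}K$ satisfies $d(\hat X,X_0)\le12n$.

The second condition implies that $f(X)=f(X_0)+\mu d(X,X_0)$ when $\operatorname{tr}X=1$. In particular, $X_1=X_0$.

A run of (2) has *fixed ratio* $\beta$ if $\sigma_i=\beta\tau_i$ for $i\ge0$ and $\theta_i=\tau_i/\tau_{i-1}$ for $i\ge1$. For such a run we define

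$$
h_i=\sqrt{\sigma_i\tau_i},\qquad s_i=h_0+\cdots+h_{i-1},\qquad \rho=\mu/\sqrt\beta .
$$

Then $\mu\tau_i=\rho h_i$, and $\bar z_{i+1}=z_i+\sigma_ir_i$ for $i\ge1$.

The line search in [11, eq. (36)] has a parameter $\delta\in(0,1]$ and accepts a step if

$$
(z_{i+1}-\bar z_{i+1})^T(r_{i+1}-r_i)\le\frac{\delta^2}{\tau_i}d(X_{i+1},X_i)+\frac1{2\sigma_i}\|z_{i+1}-\bar z_{i+1}\|_2^2 .
$$

For $i\ge1$ we have $z_{i+1}-\bar z_{i+1}=\sigma_i(r_{i+1}-r_i)$. The most permissive test, with $\delta=1$, is therefore

$$
\frac{h_i^2}{2}\|r_{i+1}-r_i\|_2^2\le d(X_{i+1},X_i).\tag{4}
$$

At $i=0$ every step is accepted, since $X_1=X_0$. This is why Section 4.2 bounds $\sigma_0\tau_0$ separately. Rejected trial steps are not counted as iterations.

We measure the error by the residual. If $(X^\star,z^\star)$ is a saddle point, then

$$
f(X)+\gamma\|\mathcal A(X)-b\|_2-f(X^\star)\ge(\gamma-\|z^\star\|_2)\|\mathcal A(X)-b\|_2 .
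$$

Our lower bounds thus carry over to the exact penalty merit function used in [11].

### 2.2 Upper bounds

**Constant steps** Consider a normalized problem and a run with fixed ratio and constant $h_i=h$. Let $\bar X_k=(X_1+\cdots+X_k)/k$. If $h=1$ and $\rho k\le1$, then (4) holds in every iteration and

$$
\|\mathcal A(\bar X_k)-b\|_2\le 8\sqrt n/k.\tag{5}
$$

If $h\ge\max\{\sqrt n,\rho n\}$, then

$$
\|\mathcal A(\bar X_k)-b\|_2\le 8/\sqrt k.\tag{6}
$$

The proof follows [5, 11], with an extra term for the first iteration. The bound (6) is in the spirit of the duality between subgradient and Frank–Wolfe methods [3].

*Proof.* Let $X\in\operatorname{int}K$ have unit trace and completion $Z$. For $V,H\in\mathbf S^n_E$, the Cauchy–Schwarz inequality and $\|Z\|_F\le1$ give

$$
\operatorname{tr}(VH)^2\le\operatorname{tr}(ZVZV)\,\langle H,\nabla^2\phi(X)H\rangle\le\|V\|_2^2\,\langle H,\nabla^2\phi(X)H\rangle .
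$$

Taking $V=\mathcal A^*(u)$ and integrating shows that $d(X,Y)\ge\frac12\|\mathcal A(X-Y)\|_2^2$ for points of unit trace. Hence $h=1$ satisfies (4). Also $\|\mathcal A(X)\|_2\le1$ at such points, so residuals and differences of residuals have norm at most $2$.

The optimality condition for $X_{i+1}$ and the three-point identity for $d$ imply

$$
\tau_i\bar z_{i+1}^Tr_{i+1}\le d(\hat X,X_i)-d(\hat X,X_{i+1})-d(X_{i+1},X_i)+\tau_i\big(f(\hat X)-f(X_{i+1})\big).
$$

The last term is at most $\rho h\,d(\hat X,X_0)$. For $i\ge1$ the dual update gives

$$
\frac{\|z_{i+1}\|_2^2-\|z_i\|_2^2}{2\beta}\le\tau_i\bar z_{i+1}^Tr_{i+1}+\frac{h^2}2\|r_{i+1}-r_i\|_2^2 .
$$

We sum over $i=1,\dots,k-1$ and use $X_1=X_0$ and $\|z_1\|_2^2/(2\beta)\le2h^2$. Since $z_k=k\sigma_0(\mathcal A(\bar X_k)-b)$, we obtain

$$
\frac{k^2h^2}2\|\mathcal A(\bar X_k)-b\|_2^2\le12n(1+\rho kh)+2h^2+\sum_{i=1}^{k-1}\Big(\frac{h^2}2\|r_{i+1}-r_i\|_2^2-d(X_{i+1},X_i)\Big).
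$$

In the first case the sum is nonpositive, and the squared residual is at most $52n/k^2$. In the second case each summand is at most $2h^2$, and the squared residual is at most $52/k$. □

### 2.3 Diagonal problems

Suppose the coefficient matrices of a normalized problem and $X_0$ are diagonal. By the facts in Section 2.1, every iterate is diagonal, whatever the pattern $E$. We write $X_i=\operatorname{diag}(x_i)$, with $x_i=(x_{i1},\dots,x_{in})$, and $\mathcal A(X_i)=Ax_i$. On these matrices $\phi=-\sum_j\log x_j-n$.

By induction, the optimality condition for the primal update takes the form

$$
x_i^{-1}=x_0^{-1}+A^Tw_i+\nu_i\mathbf 1,\qquad w_0=0,\qquad w_{i+1}=\frac{w_i+\tau_i\bar z_{i+1}}{1+\mu\tau_i}.\tag{7}
$$

Inverses are componentwise, and the scalar $\nu_i$ is determined by $x_i>0$ and $\mathbf 1^Tx_i=1$.

We have $\bar z_1=0$ and $\bar z_{i+1}=\sum_{l=1}^i\sigma_{l-1}r_l+\theta_i\sigma_{i-1}r_i$ for $i\ge1$. Therefore, for all positive step sizes and nonnegative $\theta_i$,

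$$
w_i=\sum_{l<i}a_{il}r_l,\qquad a_{il}\ge0,\tag{8}
$$

with $a_{i0}=0$. We denote the total weight by $W_i=\sum_{l<i}a_{il}$.

For a run with fixed ratio, $\tau_i\bar z_{i+1}=h_i(\sum_{l=1}^ih_{l-1}r_l+h_ir_i)$ when $i\ge1$. Hence $W_0=W_1=0$ and

$$
a_{il}\le(h_{l-1}+h_l)(s_i-s_l)\quad(1\le l<i),\qquad W_{i+1}=\frac{W_i+h_is_{i+1}}{1+\rho h_i}\quad(i\ge1).\tag{9}
$$

The recursion implies

$$
\tfrac12e^{-\rho s_i}(s_i^2-h_0^2)\le W_i\le s_i^2\qquad(i\ge1).\tag{10}
$$

**Growth of the total weight** Define $\omega(\xi)=\xi^{-1/2}+\rho$. In a run with fixed ratio, the sequence $W_i$ is nondecreasing and

$$
h_i\le2\,\omega(W_{i+1})\,(W_{i+1}-W_i)\qquad(i\ge1).\tag{11}
$$

*Proof.* Put $v_i=s_i-\rho W_i$, so that $v_1=h_0>0$. From (9),

$$
W_{i+1}-W_i=h_iv_{i+1},\qquad v_{i+1}-v_i=h_i(1-\rho v_{i+1}).
$$

Thus $v_{i+1}=(v_i+h_i)/(1+\rho h_i)>0$. It remains to show that $1/v_{i+1}\le2\omega(W_{i+1})$, which is clear if $\rho v_{i+1}\ge1/2$.

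The inequality $\rho v_l\ge1/2$ is preserved by the recursion. So if it fails at $i+1$, it fails at all earlier indices. In that case $h_l\le2(v_{l+1}-v_l)$ for $1\le l\le i$, and $W_{i+1}=\sum_{l=1}^ih_lv_{l+1}\le2v_{i+1}^2$. □

## 3 Constraints with staggered right-hand sides

Our examples contain $m=4k$ constraints $x_j=b_j$, with

$$
b_j=\eta\,(2-j/m),\qquad j=1,\dots,m.\tag{12}
$$

These values lie in $[\eta,2\eta)$ and decrease in steps of $\kappa=\eta/m$. The main estimate says that $k$ iterations are too few to bring any of the last $k$ coordinates near its target. Throughout, $c_0=10^8$. We have not tried to optimize constants.

**Unreached coordinates** Let $\eta,G>0$. Suppose positive numbers $x_{ij}$, for $0\le i\le k$ and $1\le j\le m$, satisfy

$$
\frac1{x_{ij}}=G_i+\sum_{l<i}a_{il}(x_{lj}-b_j),\qquad G_i\ge G,\qquad a_{il}\ge0.\tag{13}
$$

Assume one of the following.

- (A) $\eta G\ge128m^2$.
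- (B) The weights are those of a run with fixed ratio, $\eta G\ge c_0\log m$, and $\eta\ge c_0\rho(\log m)^{3/2}$.

Then

$$
x_{ij}\le\eta/2\qquad\text{for }0\le i\le k\text{ and }3k<j\le m.\tag{14}
$$

The proof occupies the rest of this section. Define

$$
W_-=\frac G{4\eta},\qquad W_+=\frac{32}{\kappa^2},
$$

and call an index $l$ *critical* if $W_-<W_l\le W_+$. We will find positive integers $p_0,\dots,p_{k-1}$ such that

$$
\sum_{l<k}p_l\le2k,\qquad \sum_{\substack{l<i\\ l\text{ critical}}}\frac{a_{il}}{W_l\,(p_l+\cdots+p_{i-1})^2}\le\frac{\kappa^2W_i}{32}\quad(i\le k).\tag{15}
$$

The integer $p_l$ is the number of coordinates over which we give up control after iteration $l$. Section 3.1 shows that (15) implies (14), and Section 3.2 constructs the integers.

### 3.1 Separation of the coordinates

Put $q_i=1+p_0+\cdots+p_{i-1}$. We claim that (15) implies

$$
\frac{\kappa W_i}2\le\frac1{x_{i,j+1}}-\frac1{x_{ij}}\le\kappa W_i\qquad(q_i\le j<m).\tag{16}
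$$

*Proof.* We first record two bounds on individual coordinates. If $W_l\le W_-$, then (13) gives $1/x_{lj}\ge G-2\eta W_-$, so

$$
x_{lj}\le2/G.\tag{17}
$$

If $W_l>0$ and (16) holds at index $l$, then summing (16) from $q_l$ to $j-1$ gives

$$
x_{lj}\le\frac2{\kappa W_l\,(j-q_l)}\qquad(j>q_l).\tag{18}
$$

We now prove (16) by induction. At $i=0$ all three expressions vanish. For $i\ge1$, (13) gives

$$
\frac1{x_{i,j+1}}-\frac1{x_{ij}}=\kappa W_i-\sum_{l<i}a_{il}(x_{lj}-x_{l,j+1}).\tag{19}
$$

Let $j\ge q_i$ and $l<i$. The induction hypothesis implies

$$
0\le x_{lj}-x_{l,j+1}\le\kappa W_l\,x_{lj}^2 .
$$

The left inequality proves the upper bound in (16).

For the lower bound, first suppose $W_l\le W_-$. By (17), the difference $x_{lj}-x_{l,j+1}$ is at most $\kappa/(\eta G)\le\kappa/4$. If instead $W_l>W_-$, then (18) gives

$$
x_{lj}-x_{l,j+1}\le\frac4{\kappa W_l\,(q_i-q_l)^2},
$$

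which is at most $\kappa/8$ when $W_l>W_+$. The noncritical indices therefore contribute at most $\kappa W_i/4$ to the sum in (19). By (15), the critical indices contribute at most $\kappa W_i/8$. This proves (16). □

To deduce (14), let $j>3k$. Then $j-q_i\ge k=m/4$. If $W_i\le W_-$, (17) gives $x_{ij}\le2/G$. Otherwise (18) gives $x_{ij}\le8/(\eta W_-)=32/G$. Both bounds are at most $\eta/2$, because $\eta G\ge64$ under either assumption.

### 3.2 Choice of the increments

If there are no critical indices, we take $p_l=1$. This settles case (A), in which $W_-\ge W_+$. It remains to prove (15) in case (B) with $W_-<W_+$.

*Proof.* Let $l<i$ be critical, so that $l\ge2$, and write $\omega_l=\omega(W_l)$. We first show that

$$
\frac{a_{il}}{W_iW_l}\le8\,\omega_l^2\Big(1-\frac{W_{l-1}}{W_{l+1}}\Big)\Big(1-\frac{W_l}{W_i}\Big).\tag{20}
$$

Since $\omega$ is decreasing, (9) and (11) give

$$
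a_{il}\le4\omega_l^2(W_{l+1}-W_{l-1})(W_i-W_l).
$$

This implies (20) if $W_{l+1}\le2W_l$. If $W_{l+1}>2W_l$, both factors in parentheses in (20) are at least $1/2$. The inequality then follows from $a_{il}\le W_i$ and $1/W_l\le\omega_l^2$.

Next define the bounded nondecreasing function

$$
\Phi(u)=\int_{[0,u]\cap[W_-/2,\,2W_+]}\omega(\xi)\,\frac{d\xi}{\xi}.
$$

The interval $[W_l/2,2W_l]$ is contained in $[W_-/2,2W_+]$, and $\omega\ge\omega_l/\sqrt2$ on it. Hence, for $0\le u\le W_l\le u'$,

$$
\Phi(u')-\Phi(u)\ge\frac{\omega_l}{\sqrt2}\min\Big\{\log2,\ \log\frac{u'}u\Big\}\ge\frac{\omega_l}3\Big(1-\frac u{u'}\Big),
$$

where $\log(u'/0)=\infty$. Put $e_0=0$ and $e_l=\Phi(W_{l+1})-\Phi(W_{l-1})$ for $1\le l<k$. Applying the last inequality to both factors in (20) gives, for critical $l<i$,

$$
\frac{a_{il}}{W_iW_l}\le72\,e_l\,(e_l+\cdots+e_{i-1}).\tag{21}
$$

We choose

$$
p_l=1+\lfloor Qe_l\rfloor,\qquad Q=\frac{48\sqrt{1+\log m}}{\kappa}.
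$$

Since $4W_+/W_-=512m^2/(\eta G)\le m^2$,

$$
\sum_le_l\le2\Phi(\infty)\le2\Big(6\sqrt{\eta/G}+2\rho\log m\Big).
$$

Assumption (B) and $1+\log m\le2\log m$ then give

$$
Q\sum_le_l\le96\sqrt2\,m\Big(\frac6{\sqrt{c_0}}+\frac2{c_0}\Big)\le\frac m4=k.
$$

This proves the first inequality in (15).

By (21) and $Qe_l\le p_l$, the sum in the second inequality is at most

$$
\frac{72W_i}{Q^2}\sum_{l<i}\frac{p_l}{p_l+\cdots+p_{i-1}}\le\frac{72W_i}{Q^2}\sum_{j=1}^{2k}\frac1j\le\frac{72W_i(1+\log m)}{Q^2}=\frac{\kappa^2W_i}{32}.
$$

This completes the proof of (15), and hence of (14). □

## 4 Lower bounds

In this section $n\ge2$ and $k\ge1$ are integers, and $E$ is any chordal pattern of order $n$.

### 4.1 Arbitrary step sizes

The first example is the analytic centering problem

$$
\begin{array}{ll}\text{minimize}&\mu\phi(X)\\ \text{subject to}&X_{jj}=\dfrac1{16k}\Big(2-\dfrac j{4k}\Big),\quad j=1,\dots,4k,\\ &\operatorname{tr}X=1,\end{array}\tag{22}
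$$

with starting point $X_0=I/n$.

**Lower bound without an acceptance test** There is an absolute constant $c>0$ with the following property. Suppose that one of these conditions holds.

- (a) $k\le n^{1/3}/41$. The parameters $\mu\ge0$, $\tau_i>0$, $\sigma_i>0$, $\theta_i\ge0$ are arbitrary.
- (b) $k\le cn/\log n$, the run has fixed ratio $\beta$, and $\mu$ satisfies (3). The steps $\tau_i>0$ are arbitrary.

Then problem (22) is normalized, and every $X$ in the convex hull of $X_0,\dots,X_k$ satisfies

$$
\|\mathcal A(X)-b\|_2\ge\frac1{32\sqrt k}.\tag{23}
$$

*Proof.* The right-hand sides are those of (12) with $m=4k$ and $\eta=1/(4m)$. For small $c$ we have $m\le n/2$ in both cases.

The first two normalization conditions are immediate. For the third, set $\hat x_j=b_j$ for $j\le m$ and divide the remaining mass equally among the other coordinates. Since $\sum_jb_j\le1/2$, every entry of $\hat x$ is at least $1/(2n)$. Therefore $d(\hat X,X_0)=-\sum_j\log(n\hat x_j)\le n\log2$.

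By (7), the last $n-m$ entries of $x_i$ are all equal to $1/(n+\nu_i)$. Their sum is at most one, so $n+\nu_i\ge n/2$. The first $m$ entries thus satisfy (13) with $G=n/2$, and $\eta G=n/(32k)$.

In case (a), $n\ge2^{16}k^3$, which is assumption (A). In case (b), $\eta G\ge\log n/(32c)$ and $\rho\le16c\eta/\log^2n$, so (B) holds for small $c$.

By (14), each of the last $k$ constraints has residual at most $-\eta/2$ at every iterate, and hence on the convex hull of the iterates. The norm of the residual is at least $\sqrt k\,\eta/2=1/(32\sqrt k)$. □

By (6), the bound (23) is sharp up to a constant factor. Taking $k$ of order $n/\log n$ in (b) shows that a guarantee of the form $R(n)/k$, for any rule with fixed ratio, must have $R(n)=\Omega(\sqrt{n/\log n})$. Case (a) shows that $R(n)=\Omega(n^{1/6})$ even if all three parameter sequences are free.

The proof of (a) uses only the first equation in (7) and the nonnegativity of the weights in (8). It therefore applies to any method that starts at $I/n$ and obtains each iterate by minimizing $\phi(X)+w^T\mathcal A(X)$ subject to $\operatorname{tr}X=1$, with $w$ a nonnegative combination of earlier residuals.

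### 4.2 Line search

The second example adds one constraint that cannot be met until $s_k$ is large. The staggered constraints are then used to show that the test (4) keeps $s_k$ small.

Fix $\Theta\ge1$ and define

$$
m=4k,\quad \eta=\frac1{100(1+\Theta)m},\quad G=\frac{c_0\log n}\eta,\quad T=16\sqrt{G/\eta},\quad T'=(1+\Theta)T,\quad \epsilon=\frac{\sqrt n}{T'}.
$$

Explicitly, $T=6400(1+\Theta)k\sqrt{c_0\log n}$. With $b_j$ as in (12), the constraints $\mathcal A(X)=b$ are

$$
X_{jj}=b_j\quad(j=1,\dots,m),\qquad \epsilon X_{nn}=\epsilon/2.\tag{24}
$$

The starting point $X_0=\operatorname{diag}(x_0)$ has entries $x_{0j}=1/(2G)$ for $j\le m$ and $x_{0j}=1/(8n)$ for $j\ge m+2$. The remaining mass is placed on coordinate $m+1$. We take $C=\mu X_0^{-1}$, so that $X_0$ minimizes $f$.

**Lower bound for accepted steps** For every $\Theta\ge1$ there is a constant $c>0$ with the following property. Suppose $\sqrt{n/\log n}\le k\le cn/\log n$. Then the problem just defined is normalized, and $X_0\succeq I/(8n)$. Consider any run with fixed ratio $\beta$ such that

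- $\mu$ satisfies (3) and $\sigma_0\tau_0\le n$;
- $\theta_i\le\Theta$ and (4) holds, for $1\le i<k$.

Then every $X$ in the convex hull of $X_0,\dots,X_k$ satisfies

$$
\|\mathcal A(X)-b\|_2\ge\frac ck\sqrt{\frac n{\log n}}.\tag{25}
$$

*Proof.* The lower bound on $k$ gives $T\ge4\sqrt n\ge4h_0$ and $\epsilon\le1$. By taking $c$ small, depending only on $\Theta$, we ensure that (B) holds and that

$$
m\le n/2,\qquad G\le n,\qquad \eta\ge1/n,\qquad T'\le n,\qquad \rho T'\le1/2 .
$$

We then have $x_{0,m+1}\ge1/2$ and $X_0\succeq I/(8n)$.

The first two normalization conditions are clear. Let $\hat x$ satisfy (24) and have equal entries elsewhere. All its entries are at least $1/(4n)$, so

$$
d(\hat X,X_0)\le\sum_j\Big(\frac{\hat x_j}{x_{0j}}+\frac{x_{0j}}{\hat x_j}\Big)\le12n .
$$

*Bounds on the coordinates.* Coordinate $m+1$ appears in none of the constraints (24). Hence (7) gives $1\le1/x_{i,m+1}\le2+\nu_i$, so $\nu_i\ge-1$. The first $m$ coordinates satisfy (13) with $G_i=2G+\nu_i\ge G$. Therefore (14) holds.

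If $s_i\le T'$, then $\epsilon^2W_i\le n$ by (10). In that case (7) and (8) give

$$
\frac1{x_{ij}}\ge8n-1-\frac{\epsilon^2W_i}2\ge6n\qquad(j\ge m+2).\tag{26}
$$

We will prove that $s_k<T$. Then (26) applies to all iterates, and the last constraint is violated by at least $\epsilon/3$ on their convex hull. This implies (25) for small $c$.

Suppose instead that $s_k\ge T$, and let $t$ be the first index with $s_t\ge T$. Then $t\ge2$ and $h_{t-1}\le\Theta h_{t-2}\le\Theta T$, so $s_t\le T'$. Let $y_i$ consist of the first $m$ entries of $r_i$, and put

$$
u_i=\sum_{l=1}^ih_{l-1}y_l .
$$

We derive incompatible lower and upper bounds on $\|u_t\|_2$.

*Lower bound on $\|u_t\|_2$.* Let $i\le t$ satisfy $s_i\ge T/2$. By (10), $W_i\ge T^2/32$. By (14), $x_{lm}-b_m\le-\eta/2$ for every $l$. Since $\eta T^2=256G$,

$$
0<\frac1{x_{im}}\le2G+\nu_i-\frac{\eta W_i}2\le\nu_i-2G .
$$

It follows that $x_{i,m+1}\le1/(2G)\le1/3$. By (26), the coordinates $j\ge m+2$ have total mass at most $1/6$. The first $m$ coordinates of $x_i$ therefore have total mass at least $1/2$.

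The weights $h_{i-1}$ of these indices $i$ add up to at least $s_t-T/2$. Consequently

$$
\mathbf 1^Tu_t\ge\frac12\Big(s_t-\frac T2\Big)-2\eta m\,s_t\ge\frac T8,
\qquad\text{so}\qquad \frac12\|u_t\|_2^2\ge\frac{T^2}{128m}.\tag{27}
$$

*Upper bound on $\|u_t\|_2$.* Define

$$
\psi(w)=\max_{x>0,\ \mathbf 1^Tx=1}\Big(\sum_j\log x_j-(x_0^{-1}+A^Tw)^Tx\Big).
$$

By (7), the maximum for $w=w_i$ is attained at $x_i$. Substituting in the definition of $d$ gives

$$
d(X_{i+1},X_i)=\psi(w_i)-\psi(w_{i+1})-(w_{i+1}-w_i)^TAx_{i+1}.\tag{28}
$$

We bound the last term for $1\le i<t$, using $w_{i+1}-w_i=\tau_i\bar z_{i+1}-\rho h_iw_{i+1}$.

Up to iteration $t$, the residual of the last constraint lies in $[-\epsilon/2,0]$. The last component of $w_{i+1}$ is thus nonpositive, and that of $w_{i+1}-w_i$ is at least $-h_is_{i+1}\epsilon/2$. By (26), this constraint contributes at most $\epsilon^2h_is_{i+1}/n$ to $-(w_{i+1}-w_i)^TAx_{i+1}$.

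With $\tilde b=(b_1,\dots,b_m)$, the first $m$ constraints contribute

$$
-h_i(u_i+h_iy_i)^Ty_{i+1}\;-\;h_i(u_i+h_iy_i)^T\tilde b\;+\;\rho h_i\sum_{j\le m}w_{i+1,j}\,x_{i+1,j}.
$$

Since $u_{i+1}=u_i+h_iy_{i+1}$, the first term is at most

$$
\frac12\|u_i\|_2^2-\frac12\|u_{i+1}\|_2^2+\frac{h_i^2}2\|y_{i+1}-y_i\|_2^2\le\frac12\|u_i\|_2^2-\frac12\|u_{i+1}\|_2^2+d(X_{i+1},X_i).
$$

This is the only use of the test (4). The second term is at most $4m\eta^2h_is_{i+1}$, because $y_l\ge-\tilde b$ componentwise. The third is at most $\rho h_im$, because $w_{i+1,j}\le1/x_{i+1,j}$ by (13).

When these bounds are inserted in (28), the Bregman distances cancel. We sum over $1\le i<t$ and use

$$
w_1=0,\qquad \sum_{i<t}h_is_{i+1}\le T'^2,\qquad \tfrac12\|u_1\|_2^2\le2m\eta^2T'^2 .
$$

The last of these holds because $x_{1j}=1/(2G)\le\eta$ for $j\le m$. The result is

$$
\frac12\|u_t\|_2^2\le\psi(0)-\psi(w_t)+6m\eta^2T'^2+m+1.\tag{29}
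$$

To estimate $\psi(w_t)$, form $\tilde x$ from $x_0$ by dividing the first $m$ entries by $n^2$ and moving the removed mass to coordinate $m+1$. This does not increase the inner product with $x_0^{-1}$, and it decreases the sum of logarithms by at most $2m\log n$.

The first $m$ components of $w_t$ are at most $W_t\le n^2$, and its last component is nonpositive. Thus $w_t^TA\tilde x\le1$. Evaluating the objective in the definition of $\psi(w_t)$ at $\tilde x$ gives

$$
\psi(0)-\psi(w_t)\le2m\log n+1 .
$$

Finally, $m\eta T'=T/100$ and $\log n=\eta^2T^2/(256c_0)$. So (29) implies

$$
\frac12\|u_t\|_2^2\le6m\eta^2T'^2+4m\log n\le\frac{T^2}{1000m}.
$$

This contradicts (27). Hence $s_k<T$, and (25) follows. □

By (5), the bound (25) is sharp up to a factor of order $\sqrt{\log n}$. In this range of $k$ and under the stated assumptions, backtracking improves the worst-case guarantee of the constant choice $\sigma\tau=1$ by at most that factor.

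## 5 Conclusions

For normalized problems with a small centering parameter, the best worst-case residual of the barrier primal–dual method with fixed ratio is of order $1/\sqrt k$, for $k$ up to order $n/\log n$. Over this range, no choice of steps improves on the Frank–Wolfe rate. With the acceptance test and the step bounds of Section 4.2, the worst-case residual becomes $\sqrt n/k$ for $k\ge\sqrt n$ in the same range, up to a factor of order $\sqrt{\log n}$. These are worst-case statements with large constants, and they do not conflict with the experiments in [11].

Two questions remain open. For freely varying step size ratios, we proved the lower bound only for $k$ up to order $n^{1/3}$, so adaptive ratios may still reduce the power of $n$ in the $O(1/k)$ rate. We also do not know whether (25) holds for some problem started at $X_0=I/n$.

The lower bounds rely on the representation (7) and on the signs of the weights in (8). They do not cover other kernels, signed combinations of residuals, or restarts from averaged primal points.
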